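# A Short Justification of Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Bengio and Delalleau that the log-likelihood gradient of a model such as the Restricted Boltzmann Machine (RBM) equals the expected Contrastive Divergence (CD) update plus a residual that vanishes as the Gibbs chain grows longer. We prove it with one differentiation and one subtraction. The differentiation gives the expansion, and shows that the residual comes from repeatedly averaging a function of mean zero. The subtraction shows that each averaging shrinks such a function by a fixed factor. No result on the convergence of Markov chains is assumed or cited. The same argument bounds the bias of CD-$k$ in a binary RBM by $(1-e^{-w})^{2k}$, where $w$ is the sum of the absolute weights. This improves the bound of Bengio and Delalleau and, after averaging over the data, that of Fischer and Igel.

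## 1 Introduction

The **Restricted Boltzmann Machine** (Smolensky, 1986) is a basic component of Deep Belief Networks (Hinton, Osindero, & Teh, 2006). Its log-likelihood gradient involves an intractable expectation under the model. **Contrastive Divergence** (Hinton, 2002) replaces that expectation with a sample obtained by $k$ Gibbs steps from a training example. Bengio and Delalleau (2009, Theorem 3.3) identified the term lost in this replacement and proved that it tends to zero.

Their proof is already elementary, but it has several parts. One lemma expands the log-likelihood along the chain, and another shows that the score has mean zero. The convergence theorem for finite Markov chains then provides errors $\epsilon_t(x)\to0$ in the distribution of the chain, and the residual is bounded in terms of these errors. An explicit rate requires a further quoted mixing bound and an entrywise estimate of the transition matrix.

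The later analyses that we know also take mixing as an input. The closest, by Fischer and Igel (2011), treats the bias as a difference of two expectations, bounds it by a distance in variation, and applies a convergence bound for the Gibbs sampler (see Brémaud, 1999). Jiang, Wu, Jin, and Wong (2018) and Glaser, Huang, and Gretton (2025) study exponential families under spectral assumptions on the sampler. Mixing in RBMs has been studied in its own right, under restrictions on the weights (Tosh, 2016; Feng, Guo, & Yang, 2026).

Here we follow the residual itself through each half of a Gibbs step, and never estimate the distribution of the chain. One displayed equation then replaces the convergence theorem, the mixing bound, and the passage from distributions back to gradients.

The devices involved are classical. Subtracting a common part from all transition probabilities is due to Doeblin (1938). Taking that part proportional to the stationary distribution is a textbook way to prove convergence (Levin, Peres, & Wilmer, 2009, Theorem 4.9). Gibbs sub-steps are treated as conditional expectation operators by Liu, Wong, and Kong (1994). Our contribution is the short proof, and the sharper bounds, that result from applying Doeblin's subtraction directly to the score, one sub-step at a time.

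The whole proof consists of Lemma 3.1 and Theorem 3.2. Sections 4 and 5 show that the accompanying theoretical results of Bengio and Delalleau become shorter as well.

## 2 Restricted Boltzmann Machines and Gibbs Chains

### 2.1 Energy and Free Energy

Let the **visible** variable $x$ and the **hidden** variable $h$ range over finite sets, with

$$P(x,h)=\frac{e^{-\mathcal E(x,h)}}{Z}>0,$$

where the **energy** $\mathcal E$ is differentiable in a parameter $\theta$. Finiteness and positivity are the standing assumptions of Bengio and Delalleau (2009, Section 3). In terms of the **free energy** $\mathcal F(x)=-\log\sum_h e^{-\mathcal E(x,h)}$,

$$\log P(x)=-\mathcal F(x)-\log\sum_{\tilde x}e^{-\mathcal F(\tilde x)}. \tag{1}$$

We abbreviate

$$g(x)=\frac{\partial\mathcal F(x)}{\partial\theta},\qquad s(x)=\frac{\partial\log P(x)}{\partial\theta},$$

and call $s$ the **score**. A **binary RBM** is the special case where $x\in\{0,1\}^{d_x}$, $h\in\{0,1\}^{d_h}$ and

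$$\mathcal E(x,h)=-b'x-c'h-h'Wx. \tag{2}$$

This form plays no role in Section 3.

### 2.2 Contrastive Divergence

The **Gibbs chain** starts at $X_1=x_1$ and alternately draws $H_t$ from $P(h|X_t)$ and $X_{t+1}$ from $P(x|H_t)$. The CD-$k$ update is $-g(x_1)+g(X_{k+1})$, and its **bias** is $s(x_1)$ minus its expected value. We write $E[\,\cdot\,|x_1]$ for expectations over the chain and $E_P$ for expectations under the model.

## 3 Gradient Expansion via Conditional Averaging

Call a function $f$ of $x$ or of $h$ **centered** if $E_P[f]=0$. Let $A$ average a function of one variable given the other:

$$(Af)(h)=\sum_xP(x|h)f(x),\qquad (Af)(x)=\sum_hP(h|x)f(h).$$

Finally, set

$$\rho=1-\min_{x,h}\frac{P(x,h)}{P(x)P(h)}.$$

These finitely many ratios are positive and have mean one under $P(x)P(h)$, so $0\le\rho<1$.

**Lemma 3.1.** *If $f$ is centered with values in $[u,v]$, then $Af$ is centered with values in $[\rho u,\rho v]$.*

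*Proof.* By symmetry, take $f$ to be a function of $x$. We have $E_P[Af]=\sum_{x,h}P(x,h)f(x)=0$. Subtracting $(1-\rho)E_P[f]=0$ from $Af$ gives

$$(Af)(h)=\sum_x\big[P(x|h)-(1-\rho)P(x)\big]f(x), \tag{3}$$

where the bracketed weights are nonnegative and sum to $\rho$. □

**Theorem 3.2.** *For every starting point $x_1$ and every $t\ge1$,*

$$\frac{\partial\log P(x_1)}{\partial\theta}=-\frac{\partial\mathcal F(x_1)}{\partial\theta}+E\left[\frac{\partial\mathcal F(X_t)}{\partial\theta}\,\middle|\,x_1\right]+E\left[\frac{\partial\log P(X_t)}{\partial\theta}\,\middle|\,x_1\right]. \tag{4}$$

*The last term, denoted $R_t(x_1)$, tends to zero as $t\to\infty$. More precisely,*

$$|R_t(x_1)|\le\rho^{2(t-1)}\max_x|s(x)|. \tag{5}$$

*Proof.* Differentiating eq. 1 gives the usual gradient formula

$$s(x)=-g(x)+E_P[g]. \tag{6}$$

Thus $s+g$ is constant, so its value at $x_1$ equals its expected value at $X_t$. This is eq. 4.

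Eq. 6 also shows that $s$ is centered. Since $2(t-1)$ sub-steps lead from $x_1$ to $X_t$, averaging over them from last to first gives $R_t=A^{2(t-1)}s$. Applying Lemma 3.1 once per sub-step gives eq. 5. □

This is the theorem of Bengio and Delalleau, with a rate added and without the hypothesis that the chain converges. If that hypothesis is granted, even Lemma 3.1 can be dropped, because the finite sum $R_t(x_1)=\sum_xP(X_t=x|x_1)s(x)$ then tends to $E_P[s]=0$. In that form the theorem follows from eq. 6 alone. It also covers converging chains in which some conditional probabilities vanish, as long as $\mathcal F$ is finite and differentiable.

Eq. 5 can hold with equality for all $t$. Take a binary RBM with one unit per layer, $W>0$ and $b=c=-W/2$, and let $\theta=b$. Both marginals are uniform, $\rho=\tanh(W/4)$, and each sub-step copies its input with probability $(1+\rho)/2$. Hence $s(x)=x-\frac12$ and $R_t=\rho^{2(t-1)}s$.

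For infinite state spaces, eqs. 6 and 4 remain valid whenever the expectations exist and $Z=\int e^{-\mathcal F(x)}dx$ can be differentiated under the integral sign. In that setting Bengio and Delalleau leave $R_t\to0$ as a condition (their eq. 22). Our argument proves it when the joint density is positive and only $h$ is finite, as with Gaussian visible units and binary hidden units. Following the idea of Diebolt and Robert (1994), we work on the finite side. On functions of $h$, the operator $A^2$ preserves centering and has the positive transition probabilities

$$K(\tilde h|h)=\int P(\tilde h|x)P(x|h)\,dx.$$

Put $\tilde\rho=1-\min_{h,\tilde h}K(\tilde h|h)/P(\tilde h)<1$. The subtraction in eq. 3 shows that $A^2$ shrinks centered functions of $h$ by the factor $\tilde\rho$. For $t\ge2$ we have $R_t=A(A^2)^{t-2}(As)$, and therefore $|R_t(x_1)|\le\tilde\rho^{\,t-2}\max_h|(As)(h)|\to0$.

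## 4 Connection with Bounds on the Bias

### 4.1 A Bound in Terms of the Weights

By eq. 4, the bias of CD-$k$ is $R_{k+1}(x_1)$. To make eq. 5 explicit we need only estimate $\rho$, which can be done without forming the transition matrix.

**Corollary 4.1.** *In a binary RBM, let $\theta$ be any entry of $W$, $b$ or $c$, and let $w=\sum_{i,j}|W_{ij}|$. Then*

$$|R_{k+1}(x_1)|\le(1-e^{-w})^{2k}. \tag{7}$$

*Moreover, for any distribution $\hat P$ of starting points,*

$$\Big|\sum_x\hat P(x)R_{k+1}(x)\Big|\le\tfrac12\|\hat P-P\|_1\,(1-e^{-w})^{2k}. \tag{8}$$

*Proof.* By eq. 2,

$$P(x,\tilde h)P(\tilde x,h)=e^{-(h-\tilde h)'W(x-\tilde x)}P(x,h)P(\tilde x,\tilde h)\le e^{w}P(x,h)P(\tilde x,\tilde h).$$

Summing over $\tilde x$ and $\tilde h$ gives $P(x)P(h)\le e^wP(x,h)$, so $\rho\le1-e^{-w}$.

Next, $-g(x)$ is the conditional mean given $x$ of $h_ix_j$, $x_j$ or $h_i$, and so lies in $[0,1]$. By eq. 6, $s$ takes its values in an interval of length one that contains zero. Eq. 7 now follows from eq. 5.

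By Lemma 3.1, $R_{k+1}$ is centered and takes its values in an interval of length $\rho^{2k}$. If $m$ is the midpoint of that interval, then

$$\sum_x\hat P(x)R_{k+1}(x)=\sum_x\big(\hat P(x)-P(x)\big)\big(R_{k+1}(x)-m\big),$$

and $|R_{k+1}(x)-m|\le\rho^{2k}/2$ gives eq. 8. □

### 4.2 Comparison with Earlier Bounds

The explicit bound of Bengio and Delalleau (2009, eq. 29) is $2^{d_x}(1-\gamma)^k$, where

$$\gamma=\Big(\frac{2}{1+e^{\alpha}}\Big)^{d_x}\Big(\frac{2}{1+e^{\beta}}\Big)^{d_h},$$

with $\alpha=\max_j\big(|b_j|+\sum_i|W_{ij}|\big)$ and $\beta=\max_i\big(|c_i|+\sum_j|W_{ij}|\big)$. Since $1+e^a\ge2e^{a/2}$, and both $d_x\alpha$ and $d_h\beta$ are at least $w$, we have $\gamma\le e^{-w}$. Eq. 7 therefore implies their bound, with the factor $2^{d_x}$ removed and the exponent doubled.

Fischer and Igel (2011) bound the left side of eq. 8 by

$$\tfrac12\|\hat P-P\|_1\big(1-e^{-(d_x+d_h)\Delta}\big)^k,$$

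where $\Delta$ is the largest change in energy caused by flipping one unit. Flipping $x_j$ changes the energy by $\pm(b_j+\sum_ih_iW_{ij})$. As $h$ varies, the extreme values of the expression in parentheses differ by $\sum_i|W_{ij}|$, so this sum is at most $2\Delta$. Hence $w\le2d_x\Delta$, and likewise $w\le2d_h\Delta$, which gives $w\le(d_x+d_h)\Delta$. Eq. 8 therefore implies their bound, again with the exponent doubled.

Like these earlier bounds, ours says little for small $k$ when $w$ is large. It does not replace the rapid mixing results available for special classes of weights (Tosh, 2016; Feng et al., 2026).

## 5 Connection with Reconstruction Error

Bengio and Delalleau relate autoassociator training to an expansion stopped after one sub-step. That expansion follows from the product rule. Differentiating $P(x_1)=\sum_hP(x_1|h)P(h)$ and dividing by $P(x_1)$ gives

$$\frac{\partial\log P(x_1)}{\partial\theta}=E\left[\frac{\partial\log P(x_1|H_1)}{\partial\theta}\,\middle|\,x_1\right]+E\left[\frac{\partial\log P(H_1)}{\partial\theta}\,\middle|\,x_1\right].$$

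The first term is their **reconstruction** update, before any mean-field approximation. The second is $(A\tilde s)(x_1)$, where $\tilde s(h)=\partial\log P(h)/\partial\theta$.

Exchanging the two layers in eq. 6 shows that $\tilde s$ is centered, and that $|\tilde s|\le1$ in a binary RBM. Lemma 3.1 then bounds the bias of the reconstruction update by $\rho$, compared with $\rho^2$ for CD-1. This agrees with their view that reconstruction is the coarser approximation, although it orders only the bounds and not the biases themselves.

## 6 Conclusion

The justification of Contrastive Divergence rests on two facts: the score is the centered negative gradient of the free energy, and each Gibbs sub-step shrinks centered functions. Each takes one equation to verify. Together they give the gradient expansion, the convergence of its residual and a geometric rate, with no appeal to Markov chain theory. For binary RBMs the resulting bound depends only on the weights, and is stronger than those of Bengio and Delalleau and of Fischer and Igel.

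## References

Bengio, Y., & Delalleau, O. (2009). Justifying and generalizing contrastive divergence. *Neural Computation*, *21*(6), 1601–1621. Numbering follows the manuscript of August 2008.

Brémaud, P. (1999). *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues*. Springer.

Diebolt, J., & Robert, C. P. (1994). Estimation of finite mixture distributions through Bayesian sampling. *Journal of the Royal Statistical Society B*, *56*, 363–375.

Doeblin, W. (1938). Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états. *Revue Mathématique de l'Union Interbalkanique*, *2*, 77–105.

Feng, W., Guo, H., & Yang, M. (2026). Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963.

Fischer, A., & Igel, C. (2011). Bounding the bias of contrastive divergence learning. *Neural Computation*, *23*(3), 664–673.

Glaser, P., Huang, K. H., & Gretton, A. (2025). Near-optimality of contrastive divergence algorithms. arXiv:2510.13438.

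Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, *14*, 1771–1800.

Hinton, G. E., Osindero, S., & Teh, Y. (2006). A fast learning algorithm for deep belief nets. *Neural Computation*, *18*, 1527–1554.

Jiang, B., Wu, T.-Y., Jin, Y., & Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, *46*. arXiv:1603.05729.

Levin, D. A., Peres, Y., & Wilmer, E. L. (2009). *Markov Chains and Mixing Times*. American Mathematical Society.

Liu, J. S., Wong, W. H., & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, *81*, 27–40.

Smolensky, P. (1986). Information processing in dynamical systems: Foundations of harmony theory. In Rumelhart, D. E., & McClelland, J. L. (Eds.), *Parallel Distributed Processing*, Vol. 1, pp. 194–281. MIT Press.

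Tosh, C. (2016). Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends. In *Proceedings of the 33rd International Conference on Machine Learning*, PMLR 48, pp. 840–849.
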